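\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}

\title{\Large\bf Sharp error bounds for one-sided and sequential survival inference under Mahalanobis rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
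\maketitle

\begin{abstract}
Rerandomization lowers the pointwise variance of survival function estimators, so an analysis that ignores the design is regarded as conservative. For simultaneous inference, the usual justification requires a symmetric acceptance region. This excludes one-sided confidence bands, one-sided group sequential log-rank boundaries, and one-sided maximum combination tests. This article removes the symmetry requirement for Mahalanobis rerandomization with a fixed threshold and a fixed number of covariates. We prove a Gaussian correlation inequality: in every dimension, a convex set of standard Gaussian measure at least $1/2$ is nonnegatively correlated with every centered Euclidean cylinder. The constant $1/2$ is optimal, and we find the exact worst case below it. Consequently, a procedure with a convex acceptance region, based on an asymptotically linear process and calibrated under simple randomization, keeps any asymptotic level below $1/2$. The same holds under stratified rerandomization with finitely many strata and a common allocation ratio. For one-sided boundaries with covariates that are prognostic in a common direction over time, we also prove a sharp bound on the gain: it is at least the gain for a single scalar estimand. Convexity cannot be dropped, since a binding futility rule can nearly double the type I error.
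\end{abstract}

\noindent{\it Keywords:} Ehrhard's inequality; Gaussian correlation inequality; Group sequential test; Kaplan-Meier estimator; Rerandomization; Simultaneous confidence band

\section{Introduction}\label{sec:intro}

Rerandomization (Morgan and Rubin, 2012) redraws the treatment assignment until the Mahalanobis distance between the covariate means of the two arms is small. Li, Ding and Rubin (2018) derived the resulting non-Gaussian limit of the difference in means. Later work covered vector estimands (Li, Ding and Rubin, 2020), stratified designs (Wang, Wang and Liu, 2023), and M-estimators (Wang and Li, 2024). A central conclusion of this literature is that the limit under rerandomization puts at least as much mass on each \emph{symmetric} convex set as the Gaussian limit without rerandomization. Symmetry plays the same role in the randomization tests of Cohen and Fogarty (2022).

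Chen and Li (2026) extended the theory to survival functions. They showed that the Kaplan-Meier (KM) estimator and its inverse probability of censoring weighted version converge to the sum of a truncated Gaussian projection and an independent Gaussian process. They concluded that inference without a design correction is conservative and that a correction gives narrower bands. The confirmatory analysis of a survival trial, however, is often one-sided and involves several correlated statistics, such as log-rank statistics at successive interim analyses. Its acceptance region is convex but not symmetric. Pointwise variance reduction does not determine the probability of such a region. Two questions therefore arise: can rerandomization raise the error rate of these procedures, and how much of the pointwise gain carries over to the whole curve?

The first question asks for a Gaussian correlation inequality. For two symmetric convex sets, the inequality is due to \v{S}id\'ak (1967) when one set is a slab, to Harg\'e (1999) when one is an ellipsoid, and to Royen (2014) in general. Szarek and Werner (1999) and Nakamura and Tsuji (2025) replaced symmetry by a condition that the Gaussian barycenters match, which one-sided regions generally violate. Cordero-Erausquin (2002) and Lim and Luo (2012) gave nonsymmetric versions for a full-dimensional ball, which in our setting corresponds to covariates that explain all of the variation. The closest result is that of Fogarty (2026), who showed that reducing the covariance of a centered Gaussian vector cannot reduce the probability of a closed convex set that has probability at least $1/2$. That comparison is between two Gaussian laws. The rerandomization limit is not Gaussian, and by Cram\'er's decomposition theorem no independent noise can be added to it to make it Gaussian.

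Our first result is that every convex event of Gaussian probability at least $1/2$ is at least as likely under Mahalanobis rerandomization. This holds for every threshold, every number of covariates, and every covariance structure. The constant $1/2$ is optimal, and we obtain the exact worst case for smaller probabilities. Our second result answers the question about the gain for one-sided boundaries, when the covariates are prognostic in a common direction over time. The simultaneous coverage is then bounded below by the scalar distribution function of Li, Ding and Rubin (2018), and the bound is attained. Both results yield asymptotic error guarantees for survival procedures under rerandomization and stratified rerandomization. In contrast, we show that a design with a binding futility boundary can lose its level.

The proof is geometric. Fix the residual process and consider the covariate imbalances for which the procedure makes no error. They form a convex set. We show that, among convex sets of a given Gaussian measure, a half-space has the least mass in every centered ball. For measure at least $1/2$, this follows from the spherical argument of Landau and Shepp (1970). We need it for all measures, because an unfavorable residual leaves only a small set, and we obtain the remaining case by central projection from the point of the set nearest to the origin. Replacing each set by a half-space and applying the inequality of Ehrhard (1983) then reduces the problem to a convex region in the plane.

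Section \ref{sec:prelim} describes the design and the procedures. Section \ref{sec:main} states the inequalities and the error guarantees, and Section \ref{sec:stratified} treats stratified rerandomization. Section \ref{sec:examples} gives two illustrations, and Section \ref{sec:discussion} concludes. All proofs are in the Supplementary Materials that follow the references.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions and the rerandomization design}

Unit $i=1,\ldots,n$ has complete data $\calC_i=\{T_i(1),T_i(0),C_i(1),C_i(0),Z_i\}$, consisting of potential event times, potential censoring times, and baseline covariates. The design balances a subvector $Z_i^\rr\in\bbR^p$ of $Z_i$.

\begin{assumption}[Sampling]\label{asp:sampling}
The $\calC_i$ are independent and identically distributed, $p\geq1$ is fixed, and $\Cov(Z^\rr)$ is finite and positive definite.
\end{assumption}

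A candidate assignment $(A_1^*,\ldots,A_n^*)$ is drawn by simple randomization, with $\bbP(A_i^*=a)=\pi_a\in(0,1)$. Let $I_n$ be the difference between the arm means of $Z^\rr$, and let $\widehat\Sigma$ be a consistent estimator of $\Sigma=(\pi_1\pi_0)^{-1}\Cov(Z^\rr)$. For a fixed $c\in(0,\infty)$, rerandomization uses the first candidate for which
\begin{align}\label{eq:accept}
Q_n=nI_n^\top\widehat\Sigma^{-1}I_n<c.
\end{align}
If no acceptable assignment exists, any assignment may be used. We call the law of a single draw the \emph{candidate design}, and write $\bbP^\rr$ for probability under rerandomization.

Inference is based on a process $X_n\in\ell^\infty(\calT)$, where $\ell^\infty(\calT)$ is the space of bounded functions on an index set $\calT$ with the supremum norm.

\begin{assumption}[Bahadur representation]\label{asp:linear}
Under the candidate design, uniformly in $t\in\calT$,
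\[
X_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_{A_i^*}(t,\calC_i)+o_\bbP(1),\qquad \sum_{a=0}^1\pi_a\bbE\{\varphi_a(t,\calC)\}=0.
\]
Each class $\{\varphi_a(t,\cdot):t\in\calT\}$ is pointwise measurable and Donsker, with a square-integrable envelope.
\end{assumption}

Assumption \ref{asp:linear} concerns only the candidate design, so classical results verify it. Under simple randomization, $X_n$ converges weakly to a tight centered Gaussian process $\bbG$ with covariance $\sum_a\pi_a\bbE\{\varphi_a(s,\calC)\varphi_a(t,\calC)\}$.

\subsection{Three typical procedures with convex acceptance regions}

An \emph{error} is the rejection of a true hypothesis or the failure of a band to cover its target.

\begin{assumption}[Convex procedure]\label{asp:convex}
An error occurs when $\widehat\psi_n>\widehat q_n$. Under the candidate design, $\widehat\psi_n=\psi(X_n)+o_\bbP(1)$ and $\widehat q_n=q+o_\bbP(1)$. The map $\psi:\ell^\infty(\calT)\to\bbR$ is continuous and has convex sublevel sets, and $\bbP\{\psi(\bbG)<q\}\geq1-\alpha$.
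\end{assumption}

Assumption \ref{asp:convex} says that the procedure is calibrated at level $\alpha$ as if the trial used simple randomization. The main examples have the form
\begin{align}\label{eq:sup}
\psi(x)=\sup_{t\in\calT}w(t)x(t),\qquad w\text{ positive and bounded}.
\end{align}

\textbf{One-sided confidence bands.} Here $X_n=\sqrt n(\widehat S-S)$, where $S$ is a treatment-specific survival function or the difference of the two. Chen and Li (2026) review the representations of the KM estimator and its censoring weighted version. A simultaneous lower bound on the difference supports a claim of non-inferiority over an entire follow-up window.

\textbf{Group sequential log-rank tests.} Here $\calT$ is a finite set of prespecified analysis times, $X_n(t)$ is the normalized log-rank score under the null hypothesis (Tsiatis, 1982), and $q/w(t)$ is the efficacy boundary. A nonbinding futility rule only removes rejections, so every upper bound below also applies when such a rule is used.

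\textbf{Maximum combination tests.} Here $\calT$ indexes several weighted log-rank statistics, and the test rejects when the largest standardized statistic is large.

\section{Convex inference under rerandomization}\label{sec:main}

\subsection{A correlation inequality without symmetry}

Let $L\sim\calN(0,\mathbf I_p)$, let $\mu:\calT\to\bbR^p$ be bounded, and let $\zeta$ be a tight centered Gaussian element of $\ell^\infty(\calT)$ that is independent of $L$. Define
\begin{align}\label{eq:limit}
X(t)=\mu(t)^\top L+\zeta(t),\qquad \calE=\{\|L\|^2<c\}.
\end{align}
The process $\bbG$ has this form, with $L$ the limit of $\sqrt n\,\Sigma^{-1/2}I_n$ and
\begin{align}\label{eq:loading}
\mu(t)=\Sigma^{-1/2}\Cov\{Z^\rr,\varphi_1(t,\calC)-\varphi_0(t,\calC)\}.
\end{align}
The limit under rerandomization is the law of $X$ given $\calE$, as in Theorem 2 of Chen and Li (2026). For $\rho\in[0,1]$ and an independent standard normal variable $N_0$, let
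\[
F_{\rho,c}(z)=\bbP\left\{\sqrt\rho\,L_1+\sqrt{1-\rho}\,N_0\leq z\,\middle|\,\calE\right\}.
\]
This is the limiting distribution function of a standardized scalar estimator when the covariates explain a fraction $\rho$ of its variance. In particular, $F_{0,c}$ is the standard normal distribution function $\Phi$.

\begin{theorem}\label{thm:main}
Let $X$ be as in \eqref{eq:limit}, and let $K\subset\ell^\infty(\calT)$ be closed and convex with $\bbP(X\in K)=\Phi(z)$ for some $z\in\bbR$. Then
\begin{align}\label{eq:main}
\bbP(X\in K\mid\calE)\geq
\begin{cases}
\Phi(z),&z\geq0,\\
F_{1,c}(z),&z<0.
\end{cases}
\end{align}
For every $p$, $c$ and $z$, equality holds for some $X$ and $K$. Moreover, $F_{1,c}(z)<\Phi(z)$ for every $z<0$.
\end{theorem}

In finite dimensions, Theorem \ref{thm:main} has the following form. Let $\gamma$ be the standard Gaussian measure on $\bbR^p\times\bbR^m$, and let $B=\{(y,x):\|y\|^2<c\}$ be a centered Euclidean cylinder. For every convex set $K$,
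\begin{align}\label{eq:gci}
\gamma(K)\geq\tfrac12\quad\Longrightarrow\quad\gamma(K\cap B)\geq\gamma(K)\gamma(B),
\end{align}
and no smaller constant can replace $1/2$. It would not suffice to assume that $K$ contains the origin. The planar wedge $\{0\leq x\leq y\}$ has measure $1/8$, but its conditional measure given $y^2<c$ tends to zero with $c$.

Theorem \ref{thm:main} also compares the precision of the two designs. For every continuous convex loss of the limiting error curve, symmetric or not, the median and all higher quantiles are no larger under rerandomization. For lower quantiles this comparison can fail.

\subsection{Transfer of the pointwise gain to one-sided boundaries}

The bound $\Phi(z)$ is attained when the covariates are uninformative. To quantify the benefit of informative covariates, we introduce the following condition for a number $\rho\in(0,1)$.
\begin{itemize}
\item[(R)] There is a unit vector $e\in\bbR^p$ such that $\sqrt{1-\rho}\;e^\top\mu(t)\geq\sqrt{\rho\,\Var\{\zeta(t)\}}$ for all $t\in\calT$.
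\end{itemize}

Condition (R) requires one covariate score to be prognostic, with the same sign, at all times under consideration. Let $\rho(t)=\|\mu(t)\|^2/\Var\{X(t)\}$ be the pointwise variance reduction factor of Chen and Li (2026). If the vectors $\mu(t)$ all point in the same direction, Condition (R) reduces to $\rho\leq\inf_t\rho(t)$. It places no restriction on the correlation function of $\zeta$.

\begin{theorem}\label{thm:gain}
Let $X$ be as in \eqref{eq:limit}, and suppose that Condition (R) holds. If a function $b:\calT\to\bbR$ satisfies $\bbP\{X(t)\leq b(t)\text{ for all }t\}=\Phi(z)$ with $0\leq z<\infty$, then
\[
\bbP\{X(t)\leq b(t)\text{ for all }t\mid\calE\}\geq F_{\rho,c}(z).
\]
Equality holds when $\calT$ is a single point $t$ with $\rho(t)=\rho$.
\end{theorem}

Theorem \ref{thm:gain} shows that a single time point is the least favorable case under Condition (R). Neither the number of time points nor the shape of the boundary can reduce the gain in coverage below the scalar gain. Because the conditional law of $X$ is symmetric, the two-sided band $\{|X(t)|\leq b(t)\text{ for all }t\}$ has conditional noncoverage at most $2\{1-F_{\rho,c}(z)\}$, with the same $z$.

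\subsection{Asymptotic error guarantees}

We now return to the trial. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:trial}
Under the rerandomization design and Assumptions \ref{asp:sampling}--\ref{asp:convex} with $0<\alpha<1/2$, the following hold.
\begin{itemize}
\item[(i)] $\limsup_{n\to\infty}\bbP^\rr(\widehat\psi_n>\widehat q_n)\leq\alpha$.
\item[(ii)] If $\psi$ has the form \eqref{eq:sup} and $X=\bbG$ satisfies Condition (R), then
\[
\limsup_{n\to\infty}\bbP^\rr(\widehat\psi_n>\widehat q_n)\leq1-F_{\rho,c}(z_\alpha).
\]
\end{itemize}
\end{theorem}

Part (i) permits standard one-sided bands and efficacy boundaries to be used without change, and requires no knowledge of how the covariates relate to the outcome. Part (ii) recovers precision from a lower bound $\rho$. To guarantee an error rate $\alpha_0<1/2$, one runs the standard procedure at the larger nominal level $\alpha$ that solves $F_{\rho,c}(z_\alpha)=1-\alpha_0$. By the equality case of Theorem \ref{thm:gain}, no larger nominal level is valid on the basis of $\rho$ alone.

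\section{Extensions to stratified rerandomization}\label{sec:stratified}

Let $D$ be a baseline covariate with finitely many values $d$, and let $\nu_d=\bbP(D=d)>0$. The target allocation $\pi_1$ is the same in all strata. Write $\calD_n=(D_1,\ldots,D_n)$, and let $M_n$ be the vector with entries $M_{n,d}=n^{-1/2}\sum_{i:D_i=d}(A_i^*-\pi_1)$.

Now let $I_n$ be the average of the within-stratum differences in means of $Z^\rr$, weighted by stratum size. Put $\widetilde Z=Z^\rr-\bbE(Z^\rr\mid D)$ and $\Sigma=(\pi_1\pi_0)^{-1}\Cov(\widetilde Z)$. Stratified rerandomization applies \eqref{eq:accept} with a consistent estimator of this $\Sigma$, so that $Q_n$ is the overall Mahalanobis distance.

\begin{assumption}[Stratified candidate design]\label{asp:strata}
(i) The candidate assignment is independent of $(\calC_1,\ldots,\calC_n)$ given $\calD_n$.
(ii) The conditional law of $M_n$ given $\calD_n$ converges weakly in probability to $\calN(0,\Omega)$, where $\pi_1\pi_0\,\mathrm{diag}(\nu_d)-\Omega$ is positive semidefinite.
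(iii) Two conditionally independent candidates $A^*$ and $A^{**}$ satisfy $n^{-1}\sum_{i:D_i=d}(A_i^*-\pi_1)(A_i^{**}-\pi_1)=o_\bbP(1)$ for each $d$.
(iv) $\Sigma$ is positive definite, and the classes in Assumption \ref{asp:linear} are Donsker under each conditional law given $D=d$.
\end{assumption}

Parts (i)--(iii) hold with $\Omega=0$ for complete randomization within strata and for stratified permuted blocks of fixed size. They hold with $\Omega=\pi_1\pi_0\,\mathrm{diag}(\nu_d)$ for simple randomization. Representations under stratified designs are given by Wang et al.\ (2023) for the KM estimator and by Ye and Shao (2020) for the log-rank statistic.

\begin{theorem}\label{thm:strata}
Suppose that Assumptions \ref{asp:sampling}--\ref{asp:strata} hold with $0<\alpha<1/2$. Under the stratified candidate design, $X_n$ converges weakly to a process $X$ of the form \eqref{eq:limit}, where $\mu$ is given by \eqref{eq:loading} with $\widetilde Z$ in place of $Z^\rr$. Under stratified rerandomization, both conclusions of Theorem \ref{thm:trial} hold, with Condition (R) imposed on this $X$ in part (ii).
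\end{theorem}

The calibration in Theorem \ref{thm:strata} still refers to the simple randomization limit $\bbG$. The analysis may therefore ignore both the stratification and the rerandomization.

\section{Analytic illustrations}\label{sec:examples}

\subsection{A proportional hazards example}

Suppose that $Z^\rr$ is Gaussian and that, given $Z^\rr$, the time $T(1)$ has hazard $\lambda_0(t)\exp(\eta)$ with $\eta=\theta^\top Z^\rr$ and $\theta\neq0$. Let censoring be independent of $\{T(1),Z^\rr\}$, and let $\calT$ be a compact window at whose end a positive fraction of units is still at risk. For the KM estimator of $S(t)=\bbP\{T(1)>t\}$, we have $\varphi_0=0$, and the usual martingale form of $\varphi_1$ gives
\[
\Cov\{\eta,\varphi_1(t,\calC)\}=-\frac{S(t)}{\pi_1}\int_0^t\lambda_0(s)\,\Cov\{\eta,\exp(\eta)\mid T(1)\geq s\}\,\rmd s\leq0.
\]
The residual from the linear regression of $Z^\rr$ on $\eta$ is independent of the event and censoring times. Hence all $\mu(t)$ point in the same direction, and Condition (R) holds whenever $\rho\leq\inf_{t\in\calT}\rho(t)$. Table \ref{tab:gain} evaluates Theorem \ref{thm:trial}(ii) in the limit $c\to0$, where $F_{\rho,c}(z)\to\Phi(z/\sqrt{1-\rho})$.

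\begin{table}[htbp]
\centering
\caption{Sharp guarantees for one-sided boundaries under Condition (R), as $c\to0$.}\label{tab:gain}
\begin{tabular}{lcccc}
\toprule
$\rho$&0.1&0.2&0.3&0.5\\
\midrule
Largest error rate at nominal level .025&.0194&.0142&.0096&.0028\\
Largest nominal level guaranteeing error rate .025&.0315&.0398&.0505&.0829\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Failure under a binding futility rule}

Let $W_{n1}$ and $W_{n2}$ be standardized log-rank statistics at an interim and a final analysis. Consider the test that stops for futility if $W_{n1}<0$, and otherwise rejects if $W_{n2}>q$. The rule is \emph{binding} when $q$ is lowered so that the asymptotic type I error under simple randomization equals $\alpha$. The acceptance region is then not convex.

\begin{proposition}\label{prop:futility}
Let $0<\alpha<1/4$ and $\delta>0$. There are analysis times, a population with $T(1)=T(0)$ and one rerandomization covariate, and a threshold $c$ for which this test has limiting type I error greater than $2\alpha-\delta$ under rerandomization.
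\end{proposition}

The construction uses a covariate that is nearly a function of the event time, so it describes an extreme case. It shows that a reduction of the whole covariance matrix does not by itself protect the level of a sequential test.

\section{Discussion}\label{sec:discussion}

For Mahalanobis rerandomization, convexity of the acceptance region and a level below $1/2$ suffice for an uncorrected analysis to be asymptotically valid. Under Condition (R), the scalar theory also gives a sharp guarantee for an entire one-sided curve. The extremal half-spaces in Theorems \ref{thm:main} and \ref{thm:gain} do not depend on $c$. The inequalities can therefore be integrated over $c$, and they extend to any acceptance probability that is a nonincreasing function of $\|L\|^2$. Inequality \eqref{eq:gci} also applies to conditioning on a passed chi-squared specification test when its null hypothesis is true, a problem that de Chaisemartin and D'Haultf\oe{}uille (2024) studied using Royen's inequality.

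Several questions are not settled here. Our proof uses the rotational symmetry of the balance criterion, and we do not know whether the constant $1/2$ suffices for tiers of covariates or for general quadratic forms. We have not shown that the probability of a given convex region is monotone in $c$, or that Theorem \ref{thm:gain} holds with $\rho=\inf_t\rho(t)$ when the direction of $\mu(t)$ varies. Finally, the inequalities are dimension-free, but Theorems \ref{thm:trial} and \ref{thm:strata} keep $p$, $c$ and the number of strata fixed.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. \emph{J. Amer. Statist. Assoc.} 113, 1784--1796.
\item Chen, X. and Li, F. (2026). Asymptotic theory of rerandomization for survival analysis. arXiv:2604.23393.
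\item Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. \emph{J. R. Stat. Soc. B} 84, 295--320.
\item Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161, 257--269.
\item de Chaisemartin, C. and D'Haultf\oe{}uille, X. (2024). Is inference conditional on not rejecting a pre-test less reliable than unconditional inference? arXiv:2407.03725.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
\item Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.
\item Harg\'e, G. (1999). A particular case of correlation inequality for the Gaussian measure. \emph{Ann. Probab.} 27, 1939--1951.
\item Landau, H. J. and Shepp, L. A. (1970). On the supremum of a Gaussian process. \emph{Sankhy\=a A} 32, 369--378.
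\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \emph{Proc. Natl. Acad. Sci.} 115, 9157--9162.
\item Li, X., Ding, P. and Rubin, D. B. (2020). Rerandomization in $2^K$ factorial experiments. \emph{Ann. Statist.} 48, 43--63.
\item Lim, A. P. C. and Luo, D. (2012). A note on Gaussian correlation inequalities for nonsymmetric sets. \emph{Statist. Probab. Lett.} 82, 196--202.
\item Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40, 1263--1282.
\item Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.
\item Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.
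\item \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.
\item Szarek, S. J. and Werner, E. (1999). A nonsymmetric correlation inequality for Gaussian measure. \emph{J. Multivariate Anal.} 68, 193--211.
\item Tsiatis, A. A. (1982). Repeated significance testing for a general class of statistics used in censored survival analysis. \emph{J. Amer. Statist. Assoc.} 77, 855--861.
\item Wang, B. and Li, F. (2024). Asymptotic inference with flexible covariate adjustment under rerandomization and stratified rerandomization. arXiv:2406.02834.
\item Wang, B., Susukida, R., Mojtabai, R., Amin-Esmaeili, M. and Rosenblum, M. (2023). Model-robust inference for clinical trials that improve precision by stratified randomization and covariate adjustment. \emph{J. Amer. Statist. Assoc.} 118, 1152--1163.
\item Wang, X., Wang, T. and Liu, H. (2023). Rerandomization in stratified randomized experiments. \emph{J. Amer. Statist. Assoc.} 118, 1295--1304.
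\item Ye, T. and Shao, J. (2020). Robust tests for treatment effect in survival analysis under covariate-adaptive randomization. \emph{J. R. Stat. Soc. B} 82, 1301--1323.
\end{list}}

\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Throughout, $\gamma$ is the standard Gaussian measure of the relevant dimension, $\bbS_r$ is the centered sphere of radius $r$ in $\bbR^p$, and $\sigma_r$ is the uniform probability measure on $\bbS_r$. We use four classical facts. The first two are the spherical and Gaussian isoperimetric inequalities (Ledoux, 2001, Section 2.1), the third is due to Ehrhard (1983), and the fourth follows from the Neyman-Pearson lemma.
\begin{itemize}
\item[(F1)] Let $p\geq2$. If a closed set $E\subset\bbS_1$ and a cap $E'$ satisfy $\sigma_1(E)\geq\sigma_1(E')>0$, then the same inequality holds between their closed geodesic $\delta$-neighborhoods.
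\item[(F2)] If $\gamma(A)\geq\Phi(s)$, then $\gamma(A+\{v:\|v\|\leq\delta\})\geq\Phi(s+\delta)$.
\item[(F3)] If $A$ and $A'$ are convex, $\gamma(A)\geq\Phi(s)$ and $\gamma(A')\geq\Phi(s')$ with $s,s'\in\bbR$, then $\gamma\{\lambda A+(1-\lambda)A'\}\geq\Phi\{\lambda s+(1-\lambda)s'\}$ for $\lambda\in[0,1]$.
\item[(F4)] If $\gamma(A)\geq\Phi(s)$, then $\gamma(A+v)\geq\Phi(s-\|v\|)$.
\end{itemize}

\section{Half-spaces have the least mass in centered balls}

Write $H_s=\{y\in\bbR^p:y_1\leq s\}$.

\begin{lemma}\label{lem:sphere}
Let $C\subset\bbR^p$ be closed and convex, $s\in\bbR$, and $0<r<R$. If $\sigma_R(C)>\sigma_R(H_s)$, then $\sigma_r(C)\geq\sigma_r(H_s)$.
\end{lemma}

\begin{proof}
If $p=1$, the hypothesis implies that $\sigma_R(C)=1$ or $\sigma_R(H_s)=0$. In the first case $\sigma_r(C)=1$, and in the second $\sigma_r(H_s)=0$. Assume from now on that $p\geq2$.

\emph{Case 1: $s\geq0$.} This case follows Landau and Shepp (1970). The set $C$ contains the closed centered ball of radius $s$. Otherwise, separation would place $C$ inside a rotation of $H_s$, contrary to the hypothesis. The claim is thus trivial if $r\leq s$. Suppose that $s<r$, and put
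\[
\delta=\arccos(s/R)-\arccos(s/r),\qquad E=\{\theta\in\bbS_1:R\theta\in C\}.
\]
We claim that $r\theta'\in C$ whenever $\theta'\in\bbS_1$ is within angle $\delta$ of some $\theta\in E$. If $s=0$, then $\delta=0$ and the claim follows from $0\in C$. If $s>0$, work in a plane containing $\theta$ and $\theta'$. Let $u$ be the unit vector at angle $\arccos(s/R)$ from $\theta$, on the side of $\theta'$. The triangle with vertices $0$, $R\theta$ and $su$ lies in $C$. It consists of the points $y$ in the sector between $\theta$ and $u$ that satisfy $u^\top y\leq s$. The vector $\theta'$ lies in this sector and makes an angle of at least $\arccos(s/r)$ with $u$. Hence $r\theta'$ lies in the triangle, which proves the claim.

The $\delta$-neighborhood of the cap $\{\theta_1\leq s/R\}$ is the cap $\{\theta_1\leq s/r\}$. The conclusion follows from (F1).

\emph{Case 2: $s<0$.} Put $k=-s$ and $H=\{y_1\geq k\}$, which has the same spherical measures as $H_s$. If $r\leq k$, then $\sigma_r(H)=0$, so suppose that $k<r$. After rotating $C$, its point nearest to the origin is $y^0=(d,0,\ldots,0)$ with $d\geq0$. If $d>0$, convexity gives $C\subset\{y_1\geq d\}$. The hypothesis therefore forces $d<k$. In particular, $y^0$ lies inside both spheres.

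Let $\Pi:\bbS_R\to\bbS_r$ be the central projection from $y^0$. It is a diffeomorphism, and convexity gives $\Pi(C\cap\bbS_R)\subset C\cap\bbS_r$. We compute its Jacobian. For a unit vector $u$ with first coordinate $v$, the ray from $y^0$ in direction $u$ meets $\bbS_\varrho$, for $\varrho\in\{r,R\}$, at distance
\[
\ell_\varrho(v)=m_\varrho(v)-dv,\qquad m_\varrho(v)=(\varrho^2-d^2+d^2v^2)^{1/2}>d|v|.
\]
Direct differentiation gives $(\log\ell_\varrho)'=-d/m_\varrho$ and $(\log m_\varrho)'=d^2v/m_\varrho^2$. The first coordinate of the meeting point is $d+v\ell_\varrho(v)$. It is strictly increasing in $v$, because its derivative is $\ell_\varrho(1-dv/m_\varrho)>0$.

The cosine of the angle between the ray and the outer normal to $\bbS_\varrho$ is $m_\varrho/\varrho$. The surface element of $\bbS_\varrho$ is therefore $\varrho\,\ell_\varrho^{p-1}m_\varrho^{-1}\,\rmd u$. It follows that $\sigma_r\{\Pi(A)\}=\int_AJ\,\rmd\sigma_R$ for Borel sets $A\subset\bbS_R$, where $J$ is a positive constant multiple of $(\ell_r/\ell_R)^{p-1}m_R/m_r$. We obtain
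\begin{align}\label{eq:jacobian}
(\log J)'(v)=-d\left(\frac1{m_r}-\frac1{m_R}\right)\left\{p-1+dv\left(\frac1{m_r}+\frac1{m_R}\right)\right\}\leq0\qquad(v\geq0).
\end{align}

The cap $H\cap\bbS_R$ corresponds to $\{v\geq v_0\}$, where $v_0>0$ because $k>d$. If $d>0$, all points of $C\cap\bbS_R$ have $v\geq0$. If $d=0$, then $J$ is constant. In either case, $J\geq J(v_0)$ on $(C\setminus H)\cap\bbS_R$ and $J\leq J(v_0)$ on $(H\setminus C)\cap\bbS_R$. Consequently,
\[
\int_CJ\,\rmd\sigma_R-\int_HJ\,\rmd\sigma_R\geq J(v_0)\{\sigma_R(C)-\sigma_R(H)\}\geq0,
\]
and so $\sigma_r(C)\geq\sigma_r\{\Pi(H\cap\bbS_R)\}$. Finally, $\Pi(H\cap\bbS_R)=\bbS_r\cap\{y_1\geq k'\}$, where
\[
k'=d+v_0\ell_r(v_0)\leq d+v_0\ell_R(v_0)=k.
\]
This cap contains $H\cap\bbS_r$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:ball}
If $C\subset\bbR^p$ is closed and convex with $\gamma(C)=\Phi(s)$, where $s\in[-\infty,\infty]$, then $\bbP(L\in C,\calE)\geq\bbP(L_1\leq s,\calE)$.
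\end{lemma}

\begin{proof}
The cases $s=\pm\infty$ are trivial. Otherwise, let $\Delta(r)=\sigma_r(C)-\sigma_r(H_s)$, so that $\bbE\{\Delta(\|L\|)\}=0$. Let $r_0=\sup\{r:\Delta(r)>0\}$, with $r_0=0$ if this set is empty. Then $\Delta\leq0$ on $(r_0,\infty)$, and Lemma \ref{lem:sphere} gives $\Delta\geq0$ on $(0,r_0)$. If $\sqrt c\leq r_0$, the integrand in $\bbE\{\Delta(\|L\|);\calE\}$ is nonnegative. If $\sqrt c>r_0$, this expectation equals $-\bbE\{\Delta(\|L\|);\|L\|^2\geq c\}\geq0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:gain}}

Write $W_\rho=\sqrt\rho\,L_1+\sqrt{1-\rho}\,N_0$. Fix $\rho\in[0,1)$ and put $\beta=\{\rho/(1-\rho)\}^{1/2}$. Define $\Gamma_\rho(z)=F_{\rho,c}(z)$ for $z\geq0$ and $\Gamma_\rho(z)=F_{1,c}(z)$ for $z<0$. The function $\Gamma_\rho$ is continuous, since both distribution functions are continuous and equal $1/2$ at zero.

We first treat the planar problem. A reduction to the plane, followed by linearization of a concave boundary, was used for slabs by Szarek and Werner (1999).

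\begin{lemma}\label{lem:plane}
Let $h:\bbR\to\bbR$ be concave, with $h(s-\delta)\geq h(s)+\beta\delta$ for all $s\in\bbR$ and $\delta>0$. If $\bbE[\Phi\{h(L_1)\}]=\Phi(z)$, then $\bbE[\Phi\{h(L_1)\}\mid\calE]\geq\Gamma_\rho(z)$.
\end{lemma}

\begin{proof}
Fix $b>0$, and let $\ell$ be the affine function that agrees with $h$ at $\pm b$. Its slope is $-\beta'$ for some $\beta'\geq\beta$. By concavity, $h\geq\ell$ on $[-b,b]$ and $h\leq\ell$ elsewhere. Choose $\xi\in\bbR$ such that $\bbE[\Phi\{\ell(L_1)+\xi\}]=\Phi(z)$. Then
\begin{align}\label{eq:chord}
\bbE[\Phi\{h(L_1)\};|L_1|<b]\geq\bbE[\Phi\{\ell(L_1)+\xi\};|L_1|<b].
\end{align}
Indeed, if $\xi\leq0$, the integrands are ordered pointwise. If $\xi>0$, they are ordered in the opposite way on $\{|L_1|\geq b\}$, and their total expectations agree.

The event $\{N_0\leq\ell(L_1)+\xi\}$ is a half-plane of probability $\Phi(z)$. It equals $\{W_{\rho'}\leq z\}$, where $\rho'=\beta'^2/(1+\beta'^2)\in[\rho,1)$. By the symmetry $(L_1,N_0)\mapsto(-L_1,-N_0)$, the right side of \eqref{eq:chord} is
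\[
\bbP(W_{\rho'}\leq z,|L_1|<b)=\tfrac12\bbP(|L_1|<b)+\tfrac12\,\mathrm{sign}(z)\,\bbP(|W_{\rho'}|\leq|z|,|L_1|<b).
\]
The last probability is nondecreasing in the correlation $r=\sqrt{\rho'}$. To see this, note that the standard bivariate normal density $\phi_r$ satisfies $\partial_r\phi_r=\partial_1\partial_2\phi_r$. The derivative of the probability in $r$ is thus $2\{\phi_r(|z|,b)-\phi_r(|z|,-b)\}\geq0$.

Hence the left side of \eqref{eq:chord} is at least $\bbP(W_\rho\leq z,|L_1|<b)$ if $z\geq0$, and at least $\bbP(L_1\leq z,|L_1|<b)$ if $z<0$. Given $L_2,\ldots,L_p$, the event $\calE$ is empty or has the form $\{|L_1|<b\}$. Integrating over $L_2,\ldots,L_p$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:polytope}
Let $N\sim\calN(0,\mathbf I_m)$ be independent of $L$, and let
\[
K=\{(y,x)\in\bbR^p\times\bbR^m:u_j^\top y+w_j^\top x\leq b_j,\ j=1,\ldots,k\}
\]
satisfy $\gamma(K)=\Phi(z)$ with $z\in\bbR$. If $\rho>0$, suppose also that some unit vector $e$ satisfies $e^\top u_j\geq\beta\|w_j\|$ for all $j$. Then $\bbP\{(L,N)\in K\mid\calE\}\geq\Gamma_\rho(z)$.
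\end{lemma}

\begin{proof}
\emph{Step 1: regularization.} Constraints with $(u_j,w_j)=0$ hold everywhere and can be removed. At least one constraint remains. Add a Gaussian coordinate $x_0$ to $x$, and replace $(u_j,w_j)$ by $(u_j+\varepsilon\beta e,(w_j,\varepsilon))$, where $\varepsilon>0$ and $e$ is arbitrary if $\beta=0$. The hypothesis on $e$ is preserved, because $\|(w_j,\varepsilon)\|\leq\|w_j\|+\varepsilon$. As $\varepsilon\to0$, the indicator of the new set converges almost everywhere to that of $K$. Since $\Gamma_\rho$ is continuous, it suffices to treat the new set. We may therefore assume that one coordinate $x_0$ of $x$ has a positive coefficient in every constraint.

\emph{Step 2: replacement of the sections by half-spaces.} Define
\[
K_x=\{y:(y,x)\in K\},\qquad A_s=\{x:\gamma(K_x)\geq\Phi(s)\},\qquad h(s)=\Phi^{-1}\{\gamma(A_s)\}.
\]
With the other coordinates fixed, $K_x$ increases to $\bbR^p$ as $x_0\to-\infty$ and decreases to the empty set as $x_0\to\infty$. Thus $0<\gamma(A_s)<1$, and $h$ is finite. The event $[L_1\leq\Phi^{-1}\{\gamma(K_N)\}]$ is the event $\{N\in A_{L_1}\}$. Fubini's theorem, and Lemma \ref{lem:ball} applied to every $K_x$, give
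\begin{align}\label{eq:reduce}
\gamma(K)=\bbE[\Phi\{h(L_1)\}],\qquad\bbP\{(L,N)\in K,\calE\}\geq\bbE[\Phi\{h(L_1)\};\calE].
\end{align}

\emph{Step 3: concavity of $h$.} Convexity of $K$ gives $\lambda K_x+(1-\lambda)K_{x'}\subset K_{\lambda x+(1-\lambda)x'}$. By (F3) in $\bbR^p$,
\[
\lambda A_s+(1-\lambda)A_{s'}\subset A_{\lambda s+(1-\lambda)s'}.
\]
Taking $s=s'$ shows that each $A_s$ is convex. A second application of (F3), now to the sets $A_s$, shows that $h$ is concave.

\emph{Step 4: the slope of $h$.} The sets $A_s$ decrease in $s$, which gives the slope condition of Lemma \ref{lem:plane} when $\beta=0$. Let $\beta>0$, $x\in A_s$, and $\|x'-x\|\leq\beta\delta$. For $y\in K_x$ and every $j$,
\[
u_j^\top(y-\delta e)+w_j^\top x'\leq b_j-\delta e^\top u_j+\beta\delta\|w_j\|\leq b_j.
\]
Thus $K_x-\delta e\subset K_{x'}$, and (F4) gives $x'\in A_{s-\delta}$. By (F2), $h(s-\delta)\geq h(s)+\beta\delta$.

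Lemma \ref{lem:plane} and \eqref{eq:reduce} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By tightness, there is a separable closed subspace $\mathbb B$ of $\ell^\infty(\calT)$ that contains the coordinates of $\mu$ and almost surely contains $\zeta$. By the Hahn-Banach theorem, $\mathbb B\setminus K$ is a union of open half-spaces of $\mathbb B$, and by separability countably many suffice. Thus
\[
K\cap\mathbb B=\{x\in\mathbb B:f_j(x)\leq b_j\text{ for all }j\geq1\}
\]
for continuous linear functionals $f_j$.

For each $k$, the centered Gaussian vector $\{f_j(\zeta)\}_{j\leq k}$ has the law of $(w_j^\top N)_{j\leq k}$ for suitable vectors $w_j$. Also, $f_j(\mu^\top L)=u_j^\top L$ for some $u_j\in\bbR^p$. Let $K_k$ be the set defined by the first $k$ constraints, and write $\bbP(X\in K_k)=\Phi(z_k)$. Then $z_k\downarrow z$, so $z_k$ is finite for large $k$. Lemma \ref{lem:polytope} with $\rho=0$ gives $\bbP(X\in K_k\mid\calE)\geq\Gamma_0(z_k)$. Letting $k\to\infty$ proves \eqref{eq:main}.

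For equality, let $\calT$ be a single point and $K=(-\infty,z]$. Take $X=N_0$ if $z\geq0$, and $X=L_1$ if $z<0$. Finally, $\bbP(\calE\mid L_1)$ is a nonconstant nonincreasing function of $|L_1|$. For $z<0$, it has strictly negative covariance with the indicator of $\{|L_1|\geq|z|\}$. By symmetry, $F_{1,c}(z)<\Phi(z)$.
\end{proof}

Inequality \eqref{eq:gci} follows by taking $X=(L,N)$, since the boundary of a convex set has Gaussian measure zero.

\begin{proof}[Proof of Theorem \ref{thm:gain}]
Repeat the preceding approximation for $K=\{x:x(t)\leq b(t)\text{ for all }t\}$. Its complement is the union of the open sets $\{x:x(t)>b(t)\}$, so the $f_j$ can be taken to be evaluations at points $t_j$. Then $u_j=\mu(t_j)$ and $\|w_j\|^2=\Var\{\zeta(t_j)\}$. Condition (R) gives $e^\top u_j\geq\beta\|w_j\|$, and Lemma \ref{lem:polytope} yields the bound $\Gamma_\rho(z)=F_{\rho,c}(z)$. The equality case follows from the rotational invariance of $L$ and $\calE$.
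\end{proof}

\section{Proofs of Theorems \ref{thm:trial} and \ref{thm:strata}}\label{sec:proof-trial}

Theorem \ref{thm:trial} is the case of one stratum and simple randomization, so we prove Theorem \ref{thm:strata}.

\emph{Step 1: the candidate design.} We use a decomposition of the type in Bugni, Canay and Shaikh (2018). Let $\overline\varphi_a(t,d)=\bbE\{\varphi_a(t,\calC)\mid D=d\}$. By Assumption \ref{asp:linear}, $X_n=X_{n1}+X_{n2}+X_{n3}+o_\bbP(1)$, where
\begin{align*}
X_{n1}(t)&=n^{-1/2}\sum_i\{\varphi_{A_i^*}(t,\calC_i)-\overline\varphi_{A_i^*}(t,D_i)\},\\
X_{n2}(t)&=n^{-1/2}\sum_i\{\pi_1\overline\varphi_1(t,D_i)+\pi_0\overline\varphi_0(t,D_i)\},\\
X_{n3}(t)&=\sum_dM_{n,d}\{\overline\varphi_1(t,d)-\overline\varphi_0(t,d)\}.
\end{align*}
Given $(\calD_n,A^*)$, the units are independent. Those in arm $a$ and stratum $d$ have the law of $\calC$ given $D=d$, and their number divided by $n$ converges in probability to $\pi_a\nu_d$. Replacing $Z^\rr$ by $\widetilde Z$ leaves $I_n$ unchanged, and the sum of $\widetilde Z_i$ over each such cell is $O_\bbP(\sqrt n)$. Hence
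\[
\sqrt nI_n=B_n+o_\bbP(1),\qquad B_n=\frac1{\sqrt n}\sum_i\frac{A_i^*-\pi_1}{\pi_1\pi_0}\widetilde Z_i.
\]

Conditionally on $(\calD_n,A^*)$, the pair $(X_{n1},B_n)$ is a finite weighted sum of independent empirical processes, one for each cell. By the Donsker assumption, its conditional law converges weakly in probability to a tight centered Gaussian law. Denote the limit by $(X_1,B)$. Its law does not involve $\Omega$, and
\[
\Cov(B)=\Sigma,\qquad\Cov\{B,X_1(t)\}=\Cov\{\widetilde Z,\varphi_1(t,\calC)-\varphi_0(t,\calC)\}.
\]
The term $X_{n3}$ is a function of $(\calD_n,A^*)$, and by Assumption \ref{asp:strata}(ii) it has a centered Gaussian limit $X_3$ conditionally on $\calD_n$. The term $X_{n2}$ is a function of $\calD_n$ and has a centered Gaussian limit $X_2$ by the multinomial central limit theorem.

Successive conditioning gives joint convergence, with $(X_1,B)$, $X_2$ and $X_3$ independent. Put $X=X_1+X_2+X_3$ and $L=\Sigma^{-1/2}B$. Linear regression of $X$ on $L$ gives \eqref{eq:limit} with the stated $\mu$. Moreover, in distribution,
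\begin{align}\label{eq:joint}
(\widehat\psi_n-\widehat q_n,\,Q_n)\to\{\psi(X)-q,\,\|L\|^2\}.
\end{align}

\emph{Step 2: the accepted assignment.} Let $p_n=\bbP(Q_n<c\mid\calC_1,\ldots,\calC_n)$. By Step 1, $\bbE(p_n)\to\bbP(\calE)>0$. Draw a second candidate $A^{**}$, with corresponding vector $B_n'$. Given $(\calD_n,A^*,A^{**})$, the Lindeberg theorem applies to $(B_n,B_n')$, and the cross-covariance tends to zero by Assumption \ref{asp:strata}(iii). Thus $\bbE(p_n^2)$, the probability that both candidates are acceptable, tends to $\bbP(\calE)^2$. Therefore $p_n\to\bbP(\calE)$ in mean square.

On $\{p_n>0\}$, the joint law of the complete data and the accepted assignment has density $1(Q_n<c)/p_n$ with respect to the candidate law. Its total variation distance from the candidate law conditioned on $Q_n<c$ is at most $\bbE|1-p_n/\bbE(p_n)|+\bbP(p_n=0)$, which tends to zero. Since $\bbP(\|L\|^2=c)=0$, \eqref{eq:joint} and the portmanteau theorem give
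\begin{align}\label{eq:port}
\limsup_{n\to\infty}\bbP^\rr(\widehat\psi_n>\widehat q_n)\leq\bbP\{\psi(X)\geq q\mid\calE\}.
\end{align}

\emph{Step 3: comparison with simple randomization.} For $q'<q$, the set $K=\{\psi\leq q'\}$ is closed and convex. As $q'\uparrow q$, the probability $\bbP(\bbG\in K)$ increases to a limit of at least $1-\alpha>1/2$. Take $q'$ close enough to $q$ that $\bbP(\bbG\in K)\geq1/2$.

The process $\bbG$ is the limit in Step 1 when $\Omega=\pi_1\pi_0\,\mathrm{diag}(\nu_d)$. By Assumption \ref{asp:strata}(ii), it therefore has the law of $X+\widetilde\mu^\top\widetilde L$, where $\widetilde\mu$ is bounded and $\widetilde L$ is an independent finite-dimensional standard normal vector. Apply Theorem \ref{thm:main} to this representation, with the conditioning event $\{\|\widetilde L\|^2<\widetilde c\}$, and let $\widetilde c\to0$. Because $K$ is closed,
\[
\bbP(X\in K)\geq\bbP(\bbG\in K)\geq1/2.
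\]
This limiting case is the Gaussian comparison of Fogarty (2026). Here and below, an event of probability one trivially keeps probability one after conditioning.

A second application of Theorem \ref{thm:main}, now to $X$ and $\calE$, bounds the right side of \eqref{eq:port} by $1-\bbP(\bbG\in K)$. Letting $q'\uparrow q$ proves part (i). If $\psi$ has the form \eqref{eq:sup}, then $K=\{x:x(t)\leq q'/w(t)\text{ for all }t\}$. Theorem \ref{thm:gain} and the monotonicity of $F_{\rho,c}$ bound the right side of \eqref{eq:port} by $1-F_{\rho,c}[\Phi^{-1}\{\bbP(\bbG\in K)\}]$. Letting $q'\uparrow q$ proves part (ii). \hfill$\square$

\section{Proof of Proposition \ref{prop:futility}}

Let $\pi_1=1/2$, and let $T(1)=T(0)=T$ be standard exponential. All units enter at time zero, the analyses take place at times $t_1<t_2$, and there is no censoring before $t_2$. Define
\[
U_j=\frac{1(T\leq t_j)-\min(T,t_j)}{\{1-\exp(-t_j)\}^{1/2}},\qquad j=1,2.
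\]
The numerators are values of a counting process martingale. Hence the $U_j$ have mean zero, variance one, and correlation $r=[\{1-\exp(-t_1)\}/\{1-\exp(-t_2)\}]^{1/2}$, which can be any number in $(0,1)$. With a fixed sign convention, the standard expansion of the log-rank statistic is $W_{nj}=n^{-1/2}\sum_i(2A_i^*-1)U_{ij}+o_\bbP(1)$.

Take $Z^\rr=U_1-rU_2+\varepsilon\xi$, where $\xi$ is an independent standard normal variable. Under the candidate design, the two statistics and the standardized imbalance have a Gaussian limit $(Y_1,Y_2,L)$ with the correlation matrix of $(U_1,U_2,Z^\rr)$. Write $Y_1=rY_2+V$. Then $Y_2$ is independent of $(V,L)$, and the correlation of $V$ and $L$ tends to one as $\varepsilon\to0$.

The critical value $q=q_r$ solves $\bbP(Y_1\geq0,Y_2>q_r)=\alpha$. It is positive, because $\bbP(Y_1\geq0,Y_2>0)\geq1/4>\alpha$. By Steps 1 and 2 of Section \ref{sec:proof-trial}, the rejection probability under rerandomization converges to
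\[
\bbP(rY_2+V\geq0,\ Y_2>q_r\mid L^2<c).
\]
Fix $r$ and let $\varepsilon$ and $c$ tend to zero. The conditional law of $V$ then concentrates at zero, so this probability tends to $1-\Phi(q_r)$. As $r\to0$, the variables $Y_1$ and $Y_2$ become independent, and the equation for $q_r$ gives $1-\Phi(q_r)\to2\alpha$. Choosing $r$ small, and then $\varepsilon$ and $c$ small, proves the proposition. \hfill$\square$

\end{document}
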